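# A Fourth-Power Law for $k$-Way Normalized Tree Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

*We study how far the exact tree bipartitioning of Wang, Jia, Hua, Zhang and Quan extends to $k$ clusters, with $k$ part of the input. We prove that the $k$-way normalized cut is NP-hard on unweighted trees of depth four. Under Gap-ETH, it cannot be approximated on these trees within $1+\varepsilon$ in time $2^{o(\varepsilon^{-1/4})}n^{O(1)}$. The exponent $1/4$ is the right one: on every weighted tree, time $2^{O(\varepsilon^{-1/4}\log(1/\varepsilon))}$ times a fixed polynomial suffices. Behind both bounds is an unconditional law. If at most $s\ge1$ clusters may be disconnected, the optimum grows by a worst-case factor of $1+\Theta(s^{-4})$. The upper bound holds for all connected graphs, and unweighted trees attain it.*

## 1. Introduction

The normalized cut [14] is a standard criterion for grouping data and segmenting images. It is hard to optimize on general graphs, so several methods replace the graph by a tree and partition the tree instead. Normalized Tree Partitioning (NTP) [15] uses a spanning tree, and the more recent XCut [8] uses an expander hierarchy. This paper asks how well the problem on the tree can be solved.

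For two clusters, Wang et al. [15] prove that one edge is cut in the optimum, and they find that edge in linear time. For $k$ clusters they use a recursive heuristic. They state without proof that the optimal clusters are still subtrees, and they report knowing no comparable exact algorithm.

Later work falls into two groups. The first concerns hardness. Daneshgar and Javadi [5] proved the $k$-way problem NP-hard on trees with vertex and edge weights written in binary. Their reduction starts from Equipartition, so it excludes neither a polynomial algorithm for small weights nor a fully polynomial approximation scheme. Their hardness result for unweighted trees concerns the largest cluster ratio rather than the sum.

The second group concerns variants in which clusters can be taken to be connected. Javadi and Ashkboos [10] minimize the largest ratio over connected clusters of a tree. Alimi, Daneshgar and Foroughmand-Araabi [1] minimize the sum when vertices may be left unassigned, in polynomial time for polynomially bounded vertex weights. With an inequality of [5], this approximates the $k$-way normalized cut of such trees within $2-2/k$. We know of no better published guarantee for unbounded $k$.

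### 1.1. Our approach

We measure what disconnected clusters are worth, in two steps:

1. Show that among many disconnected clusters, one can pass all but one of its components to another at very small cost.
2. Construct trees in which many clusters profit from distant components, and in which choosing these components encodes a hard problem.

The contributions are the following.

1. Allowing only $s\ge 1$ disconnected clusters costs a factor $1+O(s^{-4})$ on every connected graph (Theorem 1). It costs $1+\Omega(s^{-4})$ on some unweighted trees with $k=\Theta(s^3)$ (Theorem 2). In particular, the $k$-way connectivity statement of [15] fails, even if any fixed number of exceptions is allowed.
2. With $k$ in the input, the problem is NP-hard on unweighted trees of depth four. Under Gap-ETH, no approximation scheme runs in time $2^{o(\varepsilon^{-1/4})}n^{O(1)}$ (Theorem 3).
3. An approximation scheme for weighted trees, and for connected graphs of bounded treewidth, meets this bound up to a factor $\log(1/\varepsilon)$ in the exponent (Theorem 4).

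Sec. 2 proves the structural upper bound, and Sec. 3 constructs the hard trees. Sec. 4 gives the algorithm and compares the results with earlier ones. Sec. 5 concludes.

## 2. Partitions with few disconnected clusters

### 2.1. Background

Consider a connected graph on $n$ vertices, with positive edge weights and positive vertex masses $w$. For a nonempty vertex set $A$, let $c(A)$ be the weight of the edges leaving $A$, and let $\rho(A)=c(A)/w(A)$ be its *ratio*. For $2\le k\le n$, the cost of a partition $\mathcal P$ into $k$ nonempty clusters is
$$NC(\mathcal P)=\sum_{A\in\mathcal P}\rho(A).$$
This is the normalized cut when $w$ is the weighted degree, since then $w(A)=assoc(A)+cut(A,\bar A)$ in the notation of [15]. An *unweighted tree* has unit edge weights and masses equal to the degrees.

A cluster is *disconnected* if it induces a disconnected subgraph. Let $\mathrm{OPT}$ be the least cost of a $k$-partition. Let $\mathrm{OPT}_s$ be the least cost of one with at most $s$ disconnected clusters, so that $\mathrm{OPT}_k=\mathrm{OPT}$.

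The *core* of a disconnected cluster $A$ is a component of least ratio, and the *remainder* $J$ is the rest of $A$. No edge joins the two, so $\rho(A)$ is a weighted average of their ratios. Hence, as in [5, Lemma 2],
$$\rho(A\setminus J)\le\rho(A)\le\rho(J).$$

### 2.2. Moving remainders

**Theorem 1.** *There is an absolute constant $C$ such that $\mathrm{OPT}_s\le(1+Cs^{-4})\,\mathrm{OPT}$ for every connected graph, all positive weights and masses, every $k$, and every integer $s\ge1$.*

*Proof.* Let $\mathcal P$ have $m\ge2$ disconnected clusters. Take the $\ell=\lfloor m/2\rfloor+1$ of them with the smallest ratios. Each has ratio at most $2NC(\mathcal P)/m$. Rescale the edge weights so that this bound equals 1.

Order these clusters $A_1,\dots,A_\ell$ by nondecreasing mass, let $J_i$ be the remainder of $A_i$, and put
$$v_i=w(A_i),\qquad \rho_i=\rho(A_i),\qquad \xi_i=\rho(J_i)-\rho_i\ge0,\qquad t_i=w(J_i)/v_i\in(0,1).$$
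Moving $J_i$ into $A_j$, for $j\ne i$, reduces the number of disconnected clusters. Since $c(A_j\cup J_i)\le c(A_j)+c(J_i)$, it raises the cost by at most
$$\Delta_{ij}=t_i\left[\frac{\xi_i+\rho_i-\rho_j}{v_j/v_i+t_i}-\frac{\xi_i}{1-t_i}\right].\tag{1}$$
Lemma 5 in the Appendix shows that $\Delta_{ij}\le C_0\ell^{-4}$ for some pair, where $C_0$ is an absolute constant. In the rescaled units $NC(\mathcal P)=m/2$, so this move multiplies the cost by at most $1+32C_0m^{-5}$.

Start from an optimal partition and repeat while $m>s$. Each value of $m$ occurs at most once, so the total factor is at most $\prod_{m>s}(1+32C_0m^{-5})=1+O(s^{-4})$. □

## 3. Hard trees

We encode an orientation problem. Let $H$ be a graph on $\{1,\dots,m\}$ with degrees $1\le d_a\le D$, and let $\kappa_a\in[0,D+1]$ be rational numbers. An orientation with in-degrees $n_a$ has value
$$\Phi=\sum_a n_a(\kappa_a-n_a),$$
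and $\Phi^*$ denotes the least value. Concave functions of in-degrees are a known source of hardness, as in minimum entropy orientations [4]. The task here is to reproduce the cycles of $H$ inside a tree. We do so by letting the mass of a vertex determine which distant cluster it joins.

### 3.1. Construction

Let $K$ be an integer that is sufficiently large in terms of $D$. In Secs. 3.1–3.3, the constants in $O(\cdot)$ depend only on $D$. Put
$$N=Km,\qquad M=KN^2,\qquad p_a=\frac1{1+a/N},\qquad u_a=\frac{24}{M(5-2p_a)}.$$
Then $p_a=1+O(1/K)$, $Mu_a=8+O(1/K)$ and $u_a\le8/M$.

We first build a tree $B$ with unit edge weights and prescribed masses.

* The *root* has mass 1.
* For each vertex $a$ of $H$, a *host* $h_a$ of mass $1/p_a$ is joined to the root.
* For each edge $e=\{a,b\}$ of $H$ there is a *gadget*, the path
$$y_{e,a}-x_{e,a}-z_e-x_{e,b}-y_{e,b},$$
with $z_e$ joined to the root. The vertex $z_e$ has mass $1/M$. For each end $a$ of $e$, the vertex $x_{e,a}$ has mass $u_a$, and the *anchor* $y_{e,a}$ has mass $\sigma_a$, defined below.
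* Leaves of mass 1, called *fillers*, are attached until every $x$- and $z$-vertex has degree 24 and $h_a$ has degree $K(N^2-aN-3a^2)$.

The $x$- and $z$-vertices are *free*, and all other vertices are *terminals*. We let $k$ be the number of terminals, so $k=\Theta(mM)$.

To define the anchor masses, put
$$\lambda_a=Mu_a(3-p_a^2)=16+O(1/K),\qquad \mu_a(\sigma)=\frac{45}{\sigma+u_a+1/M}-\frac1\sigma .$$
We have $\mu_a(4/3)=33+O(1/M)$, and $-45\le\mu_a'\le-10$ on $[1,2]$. Bisection therefore finds a rational $\sigma_a=4/3+O(1/K)$ with
$$\left|\mu_a(\sigma_a)-\left(\lambda_a+17-\frac{128\kappa_a}{M}\right)\right|\le\frac1{M^2}.\tag{2}$$

Every terminal has mass in $[1,2]$ and degree at most $M$. There are $O(m)$ free vertices, each with mass in $[1/M,8/M]$. Set
$$Z=\sum_{t\text{ terminal}}\frac{\deg t}{w(t)}=O(mM).$$

### 3.2. Optimal partitions are orientations

A *labelling* is a $k$-partition with exactly one terminal in each cluster. The label of a free vertex is the terminal of its cluster.

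For a terminal $t$, put $p_t=1/w(t)$ and $q_t=p_t^2\deg t$. In a labelling, let $S_t$ be the set of free vertices with label $t$, let $U_t=w(S_t)$, and let $e_t$ count the edges inside the cluster of $t$. This cluster has cut $\deg t+24|S_t|-2e_t$, so
$$NC=Z+\sum_t\frac{L_t}{1+p_tU_t},\qquad L_t=p_t(24|S_t|-2e_t)-q_tU_t.\tag{3}$$
Since $|L_t|=O(|S_t|)$ and $U_t\le 8|S_t|/M$, we can write
$$NC=Z+\sum_tL_t+\sum_tR_t,\qquad |R_t|=O(|S_t|^2/M),\tag{4}$$
where $R_t$ depends only on the cluster of $t$. In particular, $\sum_t|R_t|=O(m^2/M)=O(K^{-3})$, and every labelling costs $Z+O(m)$.

**Lemma 1.** *A $k$-partition of $B$ that is not a labelling costs at least $\mathrm{OPT}(B)+M/2$.*

*Proof.* Suppose that $j\ge1$ clusters contain no terminal. Each free vertex has at least 22 terminal neighbors and mass at most $8/M$. Thus each of these clusters has ratio at least $11M/4$.

There are as many terminals as clusters, so the clusters with two or more terminals contain at most $2j$ terminals in all. These terminals contribute at most $2jM$ to $Z$.

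A cluster consisting of one terminal $t$ and a set $S$ of free vertices has ratio at least
$$\frac{\deg t-|S|}{w(t)+w(S)}\ge\frac{\deg t}{w(t)}-9|S|.$$
The total cost is therefore at least $Z+3jM/4-O(m)$, whereas $\mathrm{OPT}(B)\le Z+O(m)$. The claim follows from $M=K^3m^2$. □

In a labelling, the gadget of $e=\{a,b\}$ is *oriented toward $a$* if $x_{e,a}$ is labelled by some host and both $z_e$ and $x_{e,b}$ are labelled by $y_{e,b}$. A labelling is *canonical* if every gadget is oriented and every host-labelled vertex $x_{e,a}$ has label $h_a$. Canonical labellings correspond bijectively to orientations of $H$.

A host is *loaded* if its cluster contains a free vertex. All neighbors of a host are terminals, so in a labelling the cluster of a loaded host is disconnected.

**Lemma 2.** *Every labelling can be made canonical by a sequence of steps, each of which lowers the cost by at least $1/M$ and loads at most one new host.*

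*Proof.* **Orienting the gadgets.** Every uncut edge has a free endpoint. Hence $\sum_tL_t$ is a sum over gadgets, and the contribution of a gadget depends only on the labels of its three free vertices. A free vertex $f$ with label $t$ contributes $24p_t-q_tw(f)$, and an uncut edge in that cluster contributes $-2p_t$.

Hosts have $q_t=M(1+O(1/K))$, and all other terminals have $q_t=O(m)$. Up to errors of $O(1/K)$, the contributions are as follows.

| Label | $x$-vertex | $z$-vertex | Uncut edge |
|---|---|---|---|
| Host | 16 | 23 | $-2$ |
| Anchor | 18 | 18 | $-3/2$ |
| Root or filler | 24 | 24 | $-2$ |

Charge each $x$-vertex with its own term and its uncut edges. It has at most two, one to $z_e$ and one to a terminal. Charge $z_e$ with its own term and its uncut edge to a terminal, if there is one.

If the label of $z_e$ is not an anchor, then $z_e$ is charged at least 22 and each $x$-vertex at least 14. The total is at least 50.

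If the label of $z_e$ is an anchor, then $z_e$ is charged 18, and an $x$-vertex is charged

* 15 if both it and $z_e$ are labelled by its adjacent anchor, which can hold for only one of the two $x$-vertices;
* 16 if it is labelled by a host;
* at least $16.5$ otherwise.

Thus an oriented gadget contributes $49+O(1/K)$, and any other gadget contributes at least $49.5-O(1/K)$. By Eqn. (4), orienting an unoriented gadget lowers the cost by at least $1/2-O(1/K)\ge1/M$. It loads at most one new host.

**Correcting the hosts.** Now suppose that all gadgets are oriented. The cluster of a host then has no internal edges, and its free vertices are $x$-vertices. The degree of $h_b$ was chosen so that $q_{h_b}=M(5p_b-p_b^2-3)$. Using $24=Mu_a(5-2p_a)$, a vertex $x_{e,a}$ with label $h_b$ contributes exactly
$$24p_b-q_{h_b}u_a=\lambda_a+Mu_a(p_a-p_b)^2\tag{5}$$
to $L_{h_b}$. Since $|p_a-p_b|=p_ap_b|a-b|/N$, the last term is at least $(a-b)^2/N^2=K(a-b)^2/M$.

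If the labelling is not canonical, choose such a vertex with $j=|a-b|\ge1$ as large as possible, and move it to $h_a$. By Eqn. (5), $\sum_tL_t$ falls by at least $Kj^2/M$.

By the maximality of $j$, every host holds at most $D(2j+1)$ free vertices, both before and after the move. The two terms $R_t$ that change are therefore $O(j^2/M)$. So the cost falls by at least $(K-O(1))j^2/M\ge1/M$, and only $h_a$ can become loaded. □

**Lemma 3.** *There is a rational number $Z'$, computable in polynomial time from $B$, such that*
$$\mathrm{OPT}(B)=Z'+\frac{128}{M}\bigl(\Phi^*+O(m/K)\bigr).$$

*Proof.* By Lemmas 1 and 2, every optimal partition is a canonical labelling. Consider the canonical labelling of an orientation with in-degrees $n_a$. By Eqn. (5), the term of $h_a$ in Eqn. (3) is
$$\frac{n_a\lambda_a}{1+n_ap_au_a}=n_a\lambda_a-\frac{128n_a^2}{M}+O\!\left(\frac1{KM}\right).$$
Each of the $d_a-n_a$ edges leaving $a$ gives a cluster $\{y_{e,a},x_{e,a},z_e\}$. Its cut is 45, so its term in Eqn. (3) is $\mu_a(\sigma_a)$. All other terms vanish.

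By Eqn. (2) and $\sum_an_a=|E(H)|$, the cost is
$$Z+\sum_ad_a\mu_a(\sigma_a)-17|E(H)|+\frac{128}{M}\bigl(\Phi+O(m/K)\bigr).$$
The first three terms do not depend on the orientation, and we take them as $Z'$. □

### 3.3. Removing the masses

We replace masses by pendant leaves, in the spirit of the passage from weighted to unweighted instances in [5]. Let $n_0=|V(B)|$, $Q=2n_0M$ and $\Lambda=6Q^2n_0M^3$. Every partition of $B$ costs at most $Q$.

Attach new leaves to each vertex $v$ of $B$ until the degrees of $v$ and its new leaves sum to a number in $[\Lambda w(v),\Lambda w(v)+2)$. The result is an unweighted tree $T$ of depth four, whose size is polynomial in $m$ and $K$. We keep the same $k$.

**Lemma 4.** *For every $s\ge0$,*
$$\mathrm{OPT}_s(B)-M^{-2}\le\Lambda\,\mathrm{OPT}_s(T)\le\mathrm{OPT}_s(B).$$

*Proof.* For the upper bound, put each new leaf in the cluster of its parent.

For the lower bound, take a partition attaining $\mathrm{OPT}_s(T)\le Q/\Lambda<1$. A cluster made only of new leaves has ratio 1, so every cluster $A$ has a nonempty trace $A'=A\cap V(B)$. The trace is connected if $A$ is, and $c_B(A')\le c_T(A)$.

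The number of cut edges is at most the cost times the total mass of $T$, which is at most $4Qn_0$. This also bounds the number of new leaves separated from their parents. Hence the mass of $A$ in $T$ is at most
$$\Lambda w(A')+2n_0+4Qn_0\le\Lambda w(A')\,(1+6Qn_0M/\Lambda).$$
The traces therefore cost at most $\Lambda\,\mathrm{OPT}_s(T)+6Q^2n_0M/\Lambda$, and the last term equals $M^{-2}$. □

### 3.4. Lower bounds

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, for every integer $s\ge1$, some unweighted tree of depth four and some $k=\Theta(s^3)$ satisfy $\mathrm{OPT}_s\ge(1+c_0s^{-4})\,\mathrm{OPT}$.*

*Proof.* Let $H$ be a perfect matching on $m=4s$ vertices, with all $\kappa_a=0$. Here $D=1$, so $K$ is an absolute constant and $M=\Theta(s^2)$.

Every canonical labelling has exactly $2s$ loaded hosts. A labelling with at most $s$ disconnected clusters has at most $s$, so Lemma 2 takes at least $s$ steps on it. Together with Lemma 1, this gives
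$$\mathrm{OPT}_s(B)\ge\mathrm{OPT}(B)+s/M.$$
Since $\mathrm{OPT}(B)=O(sM)$, Lemma 4 yields $\mathrm{OPT}_s(T)/\mathrm{OPT}(T)\ge1+\Omega(M^{-2})$. □

For the computational bounds we use *Gap-3SAT*, with constants $\gamma>0$ and $b_0$. The input is a 3-CNF formula with $\nu$ clauses in which each variable occurs at most $b_0$ times. One must distinguish satisfiable formulas from those in which every assignment violates at least $\gamma\nu$ clauses. For suitable constants:

* Gap-3SAT is NP-hard [2, 13].
* Gap-ETH [7, 12], in its bounded-occurrence form, asserts that it needs time $2^{\Omega(\nu)}$.
* The Exponential Time Hypothesis (ETH) implies that it has no $2^{O(\nu^{\theta})}$-time algorithm for any $\theta<1$. This follows from sparsification [9], the PCP theorem with polylogarithmic blow-up [6], and the linear-size reduction to bounded occurrences [13].

**Theorem 3.** *Consider the $k$-way normalized cut on unweighted $n$-vertex trees of depth four, with $k$ part of the input.*

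1. *The problem is NP-hard, and it has no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$.*
2. *Under Gap-ETH, it has no $(1+\varepsilon)$-approximation scheme with running time $2^{o(\varepsilon^{-1/4})}n^{O(1)}$.*
3. *Under ETH, it has none with running time $2^{O(\varepsilon^{-\beta})}n^{O(1)}$ for any $\beta<1/4$.*

*Proof.* Take a Gap-3SAT formula, and repeat literals so that each clause has exactly three. Form the usual graph $G$ on the literal occurrences, joining two if they share a clause or are complementary. Its degrees lie between 2 and a constant $D$. Its independence number $\alpha(G)$ is the largest number of simultaneously satisfiable clauses.

Obtain $H$ by subdividing every edge of $G$ twice, so that $m=\Theta(\nu)$. Put $\kappa_a=2$ at the subdividing vertices and $\kappa_a=d_a+1-1/d_a$ at the original vertices. We claim that
$$\Phi^*=|E(G)|-\alpha(G).\tag{6}$$

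A subdividing vertex contributes 1 to $\Phi$ if its in-degree is 1, and 0 otherwise. An original vertex of degree $d$ and in-degree $i$ contributes $i(d-i)+i(d-1)/d$. Make this vertex a sink with probability $i/d$ and a source otherwise. The first term vanishes, and the second is unchanged in expectation. The expected number of reversed edges is $2i(d-i)/d\le i(d-i)$, and each reversal adds at most 1 at a subdividing vertex. Treating the original vertices in turn, we obtain an optimal orientation in which each of them is a source or a sink.

Let $S$ be the set of original vertices that are sinks, and let $e(S)$ count the edges of $G$ inside $S$. With its middle edge oriented optimally, a subdivided edge costs 0 if exactly one end is in $S$, and 1 otherwise. The value is then
$$\sum_{a\in S}(d_a-1)+|E(G)|-\Bigl(\sum_{a\in S}d_a-2e(S)\Bigr)=|E(G)|-|S|+2e(S).$$
Since $|S|-e(S)\le\alpha(G)$, a maximum independent set minimizes this expression. This proves Eqn. (6).

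The two cases of Gap-3SAT thus give $\Phi^*=|E(G)|-\nu$ and $\Phi^*\ge|E(G)|-\nu+\gamma\nu$. Take $K$ to be a sufficiently large constant in terms of $D$ and $\gamma$. By Lemmas 3 and 4, in the two cases $\Lambda\,\mathrm{OPT}(T)$ is respectively
$$\le Z'+\frac{128}{M}\Bigl(|E(G)|-\nu+\frac{\gamma\nu}4\Bigr)\qquad\text{and}\qquad\ge Z'+\frac{128}{M}\Bigl(|E(G)|-\nu+\frac{3\gamma\nu}4\Bigr).$$
These thresholds are computable in polynomial time and differ by $64\gamma\nu/M$. Moreover, $\Lambda\,\mathrm{OPT}(T)=O(\nu M)$ and $M=\Theta(\nu^2)$. Hence a $(1+\varepsilon)$-approximation decides the instance for some $\varepsilon=\Theta(\nu^{-4})$. The tree $T$ is built in time $\nu^{O(1)}$, so all three statements follow. □

## 4. Analysis and comparison

### 4.1. Time complexity

We now show that the exponent $1/4$ in Theorem 3 cannot be raised. Theorem 1 leaves only $O(\varepsilon^{-1/4})$ clusters that must be tracked across the whole tree. We track them by geometric rounding on a shallow tree decomposition, a technique developed by Lampis [11].

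**Theorem 4.** *Let the input be a tree, or a connected graph of treewidth bounded by a constant, with positive integer weights and masses, together with $k$. Let $\mathcal L$ be the binary input length. For $0<\varepsilon\le1/2$, a $k$-partition of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found deterministically in time $2^{O(\varepsilon^{-1/4}\log(1/\varepsilon))}\mathcal L^{O(1)}$.*

*Proof.* It suffices to achieve a factor $1+O(\varepsilon)$ when $1/\varepsilon$ is an integer. Let $W$ be the total mass and $s=\lceil\varepsilon^{-1/4}\rceil$.

**A target partition.** Start from a partition attaining $\mathrm{OPT}_s$. Its heaviest cluster has mass at least $W/n$. Move into it the remainder of every disconnected cluster $A$ with $w(A)<\varepsilon W/n$. Each move adds at most $c(A)n/W\le\varepsilon\rho(A)$ to the cost.

By Theorem 1, the resulting partition $\mathcal P^*$ costs $(1+O(\varepsilon))\mathrm{OPT}$. It has $r\le s+1$ disconnected clusters $A_1^*,\dots,A_r^*$, each of mass at least $\varepsilon W/n$.

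Put $\eta=\varepsilon^2W/n^2$ and $w'(v)=\lfloor w(v)/\eta\rfloor$. Every vertex set $A$ satisfies $\eta w'(A)\le w(A)$ and $w'(A)\le n^2/\varepsilon^2$. Also $\eta w'(A_i^*)\ge(1-\varepsilon)w(A_i^*)$. We guess $r$ and powers $b_i$ of $1+\varepsilon$ with
$$b_i\le w'(A_i^*)<(1+\varepsilon)b_i.$$
For a partition with $r$ numbered *special* classes $A_i$ and some further *ordinary* classes, define
$$F=\sum_{i=1}^r\frac{c(A_i)}{\eta b_i}+\sum_{A\text{ ordinary}}\rho(A).$$
For the correct guess, $F(\mathcal P^*)\le\frac{1+\varepsilon}{1-\varepsilon}NC(\mathcal P^*)$.

**Partial solutions.** A graph of bounded treewidth has a rooted binary tree decomposition of bounded width and height $h=O(\log n)$, computable in polynomial time [3]. Add an empty root bag. Assign each vertex and each edge to one node whose bag contains it. Let $X_t$ be the bag at node $t$, and let $V_t$ be the union of the bags in its subtree.

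A *partial solution* at $t$ partitions $V_t$ into $r$ numbered special classes, possibly empty, and some nonempty ordinary classes. Its cuts and masses count only edges and vertices assigned within the subtree of $t$. An ordinary class is *open* if it meets $X_t$, and *closed* otherwise. The cut and mass of a closed class are already complete.

The *type* of a partial solution consists of the partition it induces on $X_t$, including the special numbers, and the number of closed classes. Its *vector* lists

* the cut and mass of each open class;
* the $w'$-mass of each special class;
* the part of $F$ contributed so far by the special and closed classes.

To form a partial solution at $t$, choose a partition of $X_t$ with special numbers. For each child $t'$, choose a partial solution that agrees with it on $X_t\cap X_{t'}$. Then unite classes that share a vertex or a special number. This never merges two classes of one child.

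The new type is determined by the chosen partition and the types of the children. Given these, each new coordinate is a sum of nonnegative constants and coordinates of the children. The last coordinate also receives the quotient of cut and mass for each class that becomes closed.

The restrictions of $\mathcal P^*$ to the sets $V_t$ are built by this rule. Indeed, its ordinary clusters are connected, so one that meets $V_{t'}$ and misses $X_t$ lies entirely in $V_{t'}\setminus X_t$.

**Algorithm 1** Approximate $k$-way partitioning

1. Enumerate the guesses $r,b_1,\dots,b_r$, and put $\delta=\varepsilon/h$.
2. For each guess, process the nodes from the leaves to the root, forming all partial solutions from those stored at the children.
3. At each node, classify every coordinate as zero or by the interval $[(1+\delta)^j,(1+\delta)^{j+1})$ containing it. Store one partial solution for each type and classification.
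4. Return the cheapest $k$-partition stored at the root over all guesses.

**Correctness.** Consider the correct guess and a node of height $i$, where leaves have height 1. By induction, some stored solution has the same type as the restriction of $\mathcal P^*$ and the following accuracy. Its cut and mass coordinates are within a factor $(1+\delta)^i$ of those of the restriction, and its last coordinate is within $(1+\delta)^{2i}$. The induction holds because nonnegative sums preserve an error factor, a quotient at most squares it, and step 3 adds one factor $1+\delta$.

At the root, this solution has $k-r$ ordinary classes, and its special classes satisfy $w'(A_i)\ge e^{-\varepsilon}b_i>0$. It is therefore a $k$-partition, and
$$NC\le e^{\varepsilon}F\le e^{3\varepsilon}F(\mathcal P^*)\le(1+O(\varepsilon))\mathrm{OPT}.$$

**Running time.** Each $b_i$ has $O(\varepsilon^{-1}\log(n/\varepsilon))$ choices, and each special mass has $O(\delta^{-1}\log(n/\varepsilon))$ classifications. The types, and the classifications of the other $O(1)$ coordinates, number $(\mathcal L/\varepsilon)^{O(1)}$. All numbers have bit length $(\mathcal L/\varepsilon)^{O(1)}$.

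The time is thus $(\varepsilon^{-1}\log n)^{O(s)}\mathcal L^{O(1)}$. Finally, $(\ln n)^j\le j!\,n$ for every $j$, so $(\log n)^{O(s)}\le s^{O(s)}n$. □

### 4.2. Comparison

Tab. 1 summarizes the guarantees on trees.

| Method | Approximation factor | Time |
|---|---|---|
| Best-first NTP [15] | exact for $k=2$, none stated for $k>2$ | $O(kn)$ |
| Daneshgar and Javadi [5] | $2k-2+\varepsilon$ | polynomial |
| Alimi et al. [1] with [5] | $2-2/k$ | polynomial for polynomially bounded masses |
| Theorem 4 | $1+\varepsilon$ | $2^{O(\varepsilon^{-1/4}\log(1/\varepsilon))}\mathcal L^{O(1)}$ |
| Excluded by Theorem 3 under Gap-ETH | $1+\varepsilon$ | $2^{o(\varepsilon^{-1/4})}\mathcal L^{O(1)}$ |

Table 1. The $k$-way normalized cut on trees, with $k$ part of the input.

**Vs. earlier hardness.** The reduction in [5] for the sum of ratios relies on large numbers, and its optimal clusters are connected. Theorem 3 needs no weights, and its difficulty comes from disconnected clusters. On the same trees, the problem becomes polynomial if vertices may be left unassigned [1].

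**Vs. methods that remove $k-1$ edges.** NTP and the tree step of XCut [8] return subtrees, so their cost on the tree is at least $\mathrm{OPT}_0$. By Theorems 1 and 2, a worst-case guarantee of $1+\varepsilon$ requires $\Theta(\varepsilon^{-1/4})$ disconnected clusters as $\varepsilon\to0$, whatever the running time.

## 5. Conclusion

Unless $\mathrm P=\mathrm{NP}$, exact tree bipartitioning has no polynomial-time extension to arbitrary $k$, even on unweighted trees of depth four. Limiting the number of disconnected clusters to $s$ has a worst-case relative cost of $\Theta(s^{-4})$. Under ETH, this makes $1/4$ the optimal power of $1/\varepsilon$ in the exponent of an approximation scheme with fixed polynomial dependence on the input length. We have not determined whether the factor $\log(1/\varepsilon)$ in Theorem 4 can be removed.

## Appendix

**Lemma 5.** *Let $\ell\ge2$, $0<v_1\le\dots\le v_\ell$, $\rho_i\in[0,1]$, $\xi_i\ge0$ and $t_i\in(0,1)$. Define $\Delta_{ij}$ by Eqn. (1). Then $\min_{|i-j|=1}\Delta_{ij}\le C_0\ell^{-4}$ for an absolute constant $C_0$.*

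*Proof.* Let $\Delta$ be this minimum. We may assume $\Delta>0$. Then $\xi_i+\rho_i-\rho_j>0$ whenever $|i-j|=1$. Using $1/(1-t_i)\ge1+t_i$, we get
$$0<\Delta\le t_i\Bigl[(\xi_i+\rho_i-\rho_j)\frac{v_i}{v_j}-\xi_i-t_i\xi_i\Bigr].\tag{7}$$
For $i<\ell$, put
$$d_i=\rho_i-\rho_{i+1},\qquad \beta_i=v_i/v_{i+1}\le1,\qquad g_i=(\xi_i+d_i)\beta_i-\xi_i.$$

Eqn. (7) for the pair $(i,i+1)$ gives $g_i\ge\Delta/t_i+t_i\xi_i$. Also $g_i\le d_i$, because $\xi_i+d_i>0$. Hence
$$\Delta\le g_i\le d_i\le1,\qquad g_i\ge2\sqrt{\Delta\xi_i}.\tag{8}$$
Eqn. (7) for the pair $(i+1,i)$ gives $\xi_{i+1}-d_i>\beta_i\xi_{i+1}$. Thus $\xi_{i+1}>0$ and $\beta_i<1-d_i/\xi_{i+1}$. Substituting this into the definition of $g_i$ yields
$$g_i<\frac{d_i(\xi_{i+1}-\xi_i-d_i)}{\xi_{i+1}}.\tag{9}$$
Eqns. (8) and (9) imply $\xi_{i+1}-\xi_i>d_i\ge\Delta$ and $\xi_i\le1/\Delta$ for all $i<\ell$. So the sequence $(\xi_i)$ increases, and $\xi_2,\dots,\xi_{\ell-1}$ lie in $[\Delta,1/\Delta]$.

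For each $X=2^j$ with $j\in\mathbb Z$, let $I_X$ be the set of indices $i<\ell$ with $\xi_i,\xi_{i+1}\in[X,2X)$. By the preceding paragraph, only $O(1+\log(1/\Delta))$ indices belong to no $I_X$.

For $i\in I_X$, Eqns. (8) and (9) give $d_i(\xi_{i+1}-\xi_i)\ge\Delta^{1/2}X^{3/2}$. Moreover,
$$\sum_{i\in I_X}(\xi_{i+1}-\xi_i)\le X,\qquad\sum_{i\in I_X}d_i\le\min(1,X).$$
The second bound holds because the $d_i$ are positive, sum to at most 1, and satisfy $d_i<\xi_{i+1}-\xi_i$. By the Cauchy–Schwarz inequality,
$$|I_X|\,\Delta^{1/4}X^{3/4}\le\sum_{i\in I_X}\sqrt{d_i(\xi_{i+1}-\xi_i)}\le\sqrt{X\min(1,X)}.$$
Thus $|I_X|\le\Delta^{-1/4}\min(X^{1/4},X^{-1/4})$. Summing over $X$ and using $\Delta\le1$, we obtain
$$\ell=O(\Delta^{-1/4})+O(1+\log(1/\Delta))=O(\Delta^{-1/4}),$$
which is the claim. □
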